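# A sharp threshold for goodness-of-fit testing of stochastic block models

Claude

*Autonomous unpublished manuscript*

## Abstract

Goodness-of-fit tests for the stochastic block model are used to choose the number of communities, although the nodes of a real network usually vary continuously. We determine how many communities the null model may have and still be rejected in that situation. We construct a polynomial-time lower confidence bound for the number of communities that is valid in finite samples for every block model. Suppose the network comes from an analytic graphon with a one-dimensional latent variable, such as a degree-corrected block model, and has average degree $d$ between a power of $\log n$ and order $n$. Put
$$K_*=\frac{\mathcal V}{2\pi}\sqrt{d\,\log(n/d^{1/4})},$$
where $\mathcal V$ is the length of the latent space in the Fisher metric. Our bound rejects all block models with at most $(1-\varepsilon)K_*$ communities. With $(1+\varepsilon)K_*$ communities, no test does better than guessing. In latent dimension $r$ the threshold has order $(d\log n)^{r/2}$, and its constant is governed by sphere packing. For sparse null models we find the constant exactly when $r=8$ and $r=24$.

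## 1. Introduction

Social, biological and citation networks are often summarized by a stochastic block model (SBM) [9]. In an SBM with at most $K$ communities, the $n$ nodes receive independent labels $g_i$ from a distribution $\varpi$ on $\{1,\dots,K\}$. Given the labels, the entries $A_{ij}$, $i<j$, of the symmetric adjacency matrix are independent, with
$$P(A_{ij}=1)=B_{g_ig_j}.$$
There are no loops. We write $\mathcal S_K$ for the set of all such laws, with no restriction on $\varpi$ or on the symmetric matrix $B$.

The number $K$ is rarely known, and it is often chosen by testing $K=K_0$ for increasing $K_0$. Bickel and Sarkar [2] and Lei [17] used extreme eigenvalues of a residual matrix. Dong et al. [6] used the trace of its cube for $K_0=1$. Wu and Hu [25] extended that statistic to $K_0=o(\sqrt n)$; see also [10]. Other tests use entrywise deviations [11], cycle counts [13] or eigenvalues of $A$ [26]. These calibrations are asymptotic, and they need structure in the null model, such as recoverable labels or strong eigenvalues. Yanchenko et al. [27] obtain a finite-sample level from the null maximum likelihood estimate. They leave the power against degree-corrected models unproved.

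Wu and Hu reject a two-community SBM for the political blog network, whose degrees are heterogeneous, and they point to the degree-corrected model [14] as the next step. When nodes vary continuously in this way, no $K_0$ is correct. On the other hand, an SBM with many communities approximates any smooth model [8, 20]. It is therefore natural to ask where the sequence of rejections must stop. For which $K_0$ can the block model be refuted at all?

We answer this question with a test that is valid over the whole of $\mathcal S_{K_0}$ and a matching impossibility theorem. For dense networks with a one-dimensional latent variable, the answer is an explicit constant times $\sqrt{n\log n}$. The range $K_0=o(\sqrt n)$ in [25] is thus within a factor $\sqrt{\log n}$ of everything that can be tested against such alternatives.

The closest earlier results concern independent samples from Gaussian mixtures. Polyanskiy and Wu [22] and Ma, Wu and Yang [19] study how many components are needed to approximate a continuous mixture. The latter find this number up to constant factors, using local moment matching and trigonometric moment matrices, and both devices have counterparts below. We also borrow the following ideas:

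- one-sided inference on the order of a mixture [7], and its rank characterization [15, 16];
- deconvolution kernels [23];
- the second moment method for random perturbations [12];
- linear programming bounds for designs and packings [3, 5, 28].

The new difficulties are that all latent positions are observed through shared edges, and that the null matrix $B$ is arbitrary.

Section 2 defines the test and states the results. Section 3 gives examples, Section 4 contains the proofs, and Section 5 concludes.

## 2. Main results

### 2.1. The test statistic

Fix a level $\alpha\in(0,1)$ and an integer $r\ge1$, the latent dimension to which the test is tuned. Put
$$\ell=\log n,\qquad \delta=\ell^{-2},\qquad m=\lfloor\delta n\rfloor,\qquad \alpha_0=\alpha/3,$$
and let $v_r$ be the volume of the unit ball of $\mathbb R^r$.

Split the nodes into four sets $U,U',T_1,T_2$ of size $m$ and a remainder $R$. The nodes of $T=T_1\cup T_2$ are the *test nodes*. Independently of $A$, assign each node of $R$ to $R_0$, $R_1$ or $R_2$, with probabilities $\delta$, $(1-\delta)/2$ and $(1-\delta)/2$. Ties are broken by index. If a quantity below is undefined, or if $\hat d<1$ or $\Omega^2\le0$, the statistic is set to $0$.

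**Step 1: coarse coordinates.** Let $\hat\rho$ be the edge density of $A_{UU}$, and let $\hat d=n\hat\rho$. Let $\Pi$ project onto the eigenvectors of $A_{UU}$ whose eigenvalues exceed $\hat d^{2/3}$ in modulus. Let $J$ be diagonal with $J_{jj}=1\{\Pi_{jj}\le\hat d^{3/4}/m\}$. For $i\in R\cup T$ put
$$\xi_i=\Pi JA_{Ui}/(\hat\rho\sqrt m).$$
Define $\xi_i'$ in the same way from $U'$.

**Step 2: smoothing.** For $i\in R$ let $\mathcal N_i=\{k\in R:\|\xi_k-\xi_i\|\le\delta^3\}$. For $i,j\in R$, let $\hat P_{ij}$ be the average of $A_{kl}$ over $k\in\mathcal N_i$, $l\in\mathcal N_j$, $k\ne l$.

**Step 3: local charts.** Choose a maximal set $\mathcal L\subset R$ of *landmarks* whose $\xi$-distances exceed $\delta$. Fix $s\in\mathcal L$, and put $q_j=\hat P_{sj}$ and $\kappa_j=q_j(1-q_j)$. For $s_1,\dots,s_r\in R$ within $\xi$-distance $\delta$ of $s$, let
$$e_j=(\hat P_{s_lj}-q_j)_{l\le r}\in\mathbb R^r,\qquad \Gamma=\sum_{j\in R}e_je_j^\top/\kappa_j .$$
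Choose $s_1,\dots,s_r$ to maximize $\det\Gamma$, and set
$$c_j=\Gamma^{-1/2}e_j/\kappa_j,\qquad w_s=\frac{v_r\delta^rn}{\#\{i\in R:\sum_{j\in R}(\hat P_{ij}-q_j)^2/\kappa_j\le\delta^2\hat d\}} .$$
Then $\sum_{j\in R}\kappa_jc_jc_j^\top=\mathrm{Id}$. The dependence of $q_j$ and $c_j$ on $s$ is suppressed.

**Step 4: features.** For a test node $i$, let $\sigma(i)$ be the landmark nearest to $i$ in the $\xi$-distance, and $\sigma'(i)$ the one nearest in the $\xi'$-distance. Put
$$Y_{si}=2\sum_{j\in R_1}c_j(A_{ij}-q_j),\qquad Y'_{si}=2\sum_{j\in R_2}c_j(A_{ij}-q_j),\qquad \Omega^2=(1-\ell^{-1/2})\log\frac n{\hat d^{\,r/4}} .$$
For $s\in\mathcal L$ and $\omega\in\mathbb R^r$ with $|\omega|\le\Omega/2$, define
$$\phi_i(s,\omega)=1\{\sigma(i)=s\}\sqrt{w_s}\,\exp(\mathrm i\,\omega\cdot Y_{si}+|\omega|^2).$$
Define $\phi_i'$ in the same way from $\sigma'$ and $Y'$.

These functions lie in the real Hilbert space of functions satisfying $\phi(s,-\omega)=\overline{\phi(s,\omega)}$, with inner product $\sum_s\int\phi\,\overline{\phi'}\,d\omega$. Their squared norms are at most
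$$b=\max_sw_s\int_{|\omega|\le\Omega/2}e^{2|\omega|^2}d\omega.$$
Hence the rank-one operator $Z_i=\phi_i\otimes\phi'_i$ has Hilbert–Schmidt norm at most $b$.

Write $T_1=\{i_1,\dots,i_m\}$ and $T_2=\{j_1,\dots,j_m\}$. For any Hilbert space valued family $(Z_i)_{i\in T}$ with $\|Z_i\|\le b$, put
$$\hat F=\frac1{m^2}\sum_{k,l}\langle Z_{i_k},Z_{j_l}\rangle,\qquad \hat\Xi=\frac1m\sum_k\langle Z_{i_k},Z_{j_k}\rangle^2,$$
$$N(Z,b)=\sqrt{\hat F_+}+\frac2{\sqrt{\alpha_0m}}\Big(2\hat\Xi+\frac{b^4}{\alpha_0m}\Big)^{1/4}.$$
Our statistic is
$$\hat K=\left(\frac{(\hat t-b/\sqrt{\alpha_0m})_+}{N(Z,b)}\right)^2,\qquad \hat t=\frac1m\sum_{i\in T_1}\langle\phi_i,\phi_i'\rangle. \tag{1}$$

The vectors $Y$ and $Y'$ are two independent estimates of the position of a node, and the factor $e^{|\omega|^2}$ removes their noise. Under an SBM, the mean of $Z_i$ has rank at most $K$. The statistic $\hat K$ is a conservative estimate of its effective rank.

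**Theorem 1.** *For every $n$, every $K$ and every $P\in\mathcal S_K$, we have $P(\hat K>K)\le\alpha$.*

No condition on density, balance, separation or label recovery is needed.

### 2.2. The detection threshold

Let $\mathcal X$ be a disjoint union of finitely many copies of $[0,1]^r$. Set $|x-y|=1$ for points in different copies. Let $f$ be a probability density on $\mathcal X$, and let $W$ be a symmetric function with $\iint W(x,y)f(x)f(y)\,dx\,dy=1$. Under $P_W$, the nodes have independent positions $x_i\sim f$, and edges appear independently with probabilities $\rho W(x_i,x_j)$. Here $\rho=\rho_n$, and $d=n\rho$ is asymptotically the average degree. We test
$$H_0:P\in\mathcal S_{K_0}\qquad\text{against}\qquad H_1:P=P_W .$$

**Assumption 1.** The functions $f$ and $W$ are fixed and positive. They are real analytic on a neighbourhood of each cube and of each product of two cubes, respectively. For some $c_0>0$,
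$$D(x,y):=\|W(x,\cdot)-W(y,\cdot)\|_{L^2(f)}\ge c_0|x-y| .$$

**Assumption 2.** We have $\rho\max W\le1-c_0$ and $(\log n)^{200r}\le d\le n^{2/r}$.

For $r\le2$ this includes dense networks. The exponent $200r$ is not optimized.

The edges of a node carry Fisher information approximately $d\,I(x)$ about its position, where
$$I(x)=\int\frac{\nabla_xW(x,y)\,\nabla_xW(x,y)^\top}{W(x,y)(1-\rho W(x,y))}f(y)\,dy .$$
The eigenvalues of $I(x)$ are bounded above and below. Define
$$\mathcal V=\int_{\mathcal X}\sqrt{\det I(x)}\,dx,\qquad \lambda=\log\frac n{d^{r/4}},\qquad K_*=\frac{v_r\mathcal V}{(4\pi)^r}(d\lambda)^{r/2}. \tag{2}$$
Note that $\ell/2\le\lambda\le\ell$. Let $\Delta_r$ be the largest density of a lattice sphere packing in $\mathbb R^r$. In particular, $\Delta_1=1$.

**Theorem 2.** *Under Assumptions 1 and 2, if $\alpha\ge1/\ell$, then $P_W(\hat K\ge(1-\varepsilon)K_*)\to1$ for every $\varepsilon>0$.*

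**Theorem 3.** *Under Assumptions 1 and 2, let $\varepsilon>0$ and $K_0\ge(1+\varepsilon)K_*/\Delta_r$. There is a mixture of laws in $\mathcal S_{K_0}$, each with $\max B\le\rho\max W$, whose total variation distance from $P_W$ tends to $0$.*

Call $K^\dagger$ a *sharp threshold* if the following hold for every $\varepsilon>0$.

- When $K_0\le(1-\varepsilon)K^\dagger$, some test has both error probabilities tending to $0$, uniformly over the null.
- When $K_0\ge(1+\varepsilon)K^\dagger$, the worst-case type I error and the type II error of every test sum to at least $1-o(1)$.

Taking $\alpha=1/\ell$ in Theorems 1 and 2 and combining them with Theorem 3 gives the following.

**Corollary 1.** *For $r=1$, the sharp threshold is $K_*=\mathcal V\sqrt{d\lambda}/(2\pi)$, and $\hat K/K_*\to1$ in $P_W$-probability. For every $r$, the transition lies between $K_*$ and $K_*/\Delta_r$.*

**Remark 1.** The test does not use $W$, $f$ or $\rho$. It also works where residual matrices carry almost no signal. If $K_0\gg d^{r/2}$, the matrix of edge probabilities is within Frobenius distance $O(dK_0^{-1/r})=o(\sqrt d)$ of a $K_0$-block matrix, while the noise has operator norm of order $\sqrt d$. Rejection is nevertheless possible for a further factor of order $(\log n)^{r/2}$.

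**Remark 2.** One may prefer a null with deterministic labels. Theorem 3 then applies unchanged, because independent labels are a mixture of deterministic ones. In (1), replace $N(Z,b)$ by $\|m^{-1}\sum_{i\in T_1}Z_i\|+b/\sqrt{\alpha_0m}$, and replace $\hat d^{\,r/4}$ by $\hat d^{\,r/2}$ in $\Omega$. The proofs below, with Markov's inequality in place of Lemma 3, give Theorem 1 for all deterministic labels. They also give Theorem 2 with $\lambda=\log(n/d^{r/2})$, provided $d^{r/2}\le n^{1-c}$. The two values of $\lambda$ agree to first order when $d=n^{o(1)}$.

### 2.3. Sparse null models and sphere packing

For $r\ge3$, Assumption 2 forces $\rho\le n^{-1/3}$. It is then natural to consider the class $\mathcal S_K^{\rm sp}$ of laws in $\mathcal S_K$ with $\max B\le\ell^{-2}$. For this class the test can be improved.

Write $\hat G$ for the Fourier transform of $G$. The Cohn–Elkies bound [3] is
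$$\Delta_r^{\rm LP}=\inf\frac{v_r2^{-r}G(0)}{\int G}.$$
The infimum is over real Schwartz functions $G$ on $\mathbb R^r$ with $\hat G\ge0$, $\int G>0$, and $G(\omega)\le0$ for $|\omega|\ge1$. By Viazovska [24] and Cohn et al. [4],
$$\Delta_8^{\rm LP}=\Delta_8=\pi^4/384,\qquad \Delta_{24}^{\rm LP}=\Delta_{24}=\pi^{12}/12!. \tag{3}$$

Let $\iota_{si}$ be the indicator of the screening event
$$\Big\|\delta^{-1}\sum_{j\in R_0}c_jc_j^\top A_{ij}-\mathrm{Id}\Big\|\le\ell^{-3/2}.$$
Put $\bar Y_{si}=(Y_{si}+Y'_{si})/2$ and $\bar w=\max_s w_s$. For $|\omega|\le\Omega$, define
$$\psi_i(s,\omega)=1\{\sigma(i)=s\}\,\iota_{si}\,w_s\exp(\mathrm i\,\omega\cdot\bar Y_{si}+|\omega|^2/2).$$
Its norm is at most $b'=\bar w\big(\int_{|\omega|\le\Omega}e^{|\omega|^2}d\omega\big)^{1/2}$. Let $\hat t'$ be the average over $i\in T_1$ of $w_{\sigma(i)}\iota_{\sigma(i)i}1\{\sigma(i)=\sigma'(i)\}$, and set
$$\hat K_{\rm sp}=(1-\ell^{-1/4})\,\frac{v_r(\Omega/2)^r}{\Delta_r^{\rm LP}}\left(\frac{(\hat t'-2\bar w/\sqrt{\alpha_0m})_+}{N(\psi,b')}\right)^2 .$$
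If $|c_j|>\ell^{-5}$ for some $s$ and $j$, set $\hat K_{\rm sp}=0$ instead.

**Theorem 4.**

*(i) Uniformly over $K\le n^2$ and $P\in\mathcal S_K^{\rm sp}$, we have $P(\hat K_{\rm sp}>K)\le\alpha+o(1)$.*

*(ii) Under Assumptions 1 and 2, if $\rho\max W\le\ell^{-2}$ and $\alpha\ge1/\ell$, then $P_W(\hat K_{\rm sp}\ge(1-\varepsilon)K_*/\Delta_r^{\rm LP})\to1$ for every $\varepsilon>0$.*

Together with Theorem 3 and (3), this gives two more exact thresholds.

**Corollary 2.** *For the null classes $\mathcal S^{\rm sp}_{K_0}$, the sharp threshold is*
$$\frac{16\,\mathcal V\,(d\lambda)^4}{(4\pi)^8}\quad\text{for } r=8,\qquad\qquad \frac{\mathcal V\,(d\lambda)^{12}}{(4\pi)^{24}}\quad\text{for } r=24 .$$

### 2.4. Hypothesis testing algorithm

**Algorithm 1.** The input is $A$, $\alpha$ and $r$.

1. Split the nodes and carry out Steps 1–3.
2. Compute the features of the test nodes and the statistic $\hat K$ in (1).
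3. Reject $\mathcal S_{K_0}$ for every $K_0<\hat K$.

For fixed $r$ the running time is polynomial in $n$. A single event controls all the rejections, so no correction over $K_0$ is needed. If the dimension is unknown, one can take the maximum of $\hat K$ over $r\le r_0$, each computed at level $\alpha/r_0$.

## 3. Examples

### 3.1. Degree-corrected block models

Let a node have a community $a\le k$ and a degree parameter $\theta$. Suppose that, within each community, $\theta$ has a positive analytic density on a compact interval in $(0,\infty)$. Let $W((a,\theta),(a',\theta'))=\theta\theta'B^0_{aa'}$, where $B^0$ is positive and has no two proportional rows. Assumption 1 then holds with $r=1$.

The expected degree of a node is asymptotically $d\beta_a\theta$ for some constants $\beta_a$. If $\rho\to0$, then $I(a,\theta)=(1+o(1))\beta_a/\theta$. Let $[d_a^-,d_a^+]$ be the range of expected degrees in community $a$. Under Assumption 2, the sharp threshold is
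$$K_*=(1+o(1))\,\frac{\sqrt{\log(n/d^{1/4})}}{\pi}\sum_{a=1}^k\Big(\sqrt{d_a^+}-\sqrt{d_a^-}\Big).$$
With fewer communities, the ordinary SBM can be rejected in favour of degree correction. With more, the two models cannot be told apart.

### 3.2. Dense graphons

For constant $\rho$ and $r=1$, the sharp threshold is $\frac{\mathcal V}{4\pi}\sqrt{3d\log n}$. For $r=2$, the transition lies between $\mathcal Vd\lambda/(16\pi)$ and $\sqrt{12}/\pi\approx1.103$ times that value.

## 4. Technical proofs

The constants $c,C$ depend only on $r$, $W$, $f$ and $c_0$. In Section 4.4 they may also depend on $\varepsilon$, and in statements about the null they depend only on $r$. Let $\mathcal F$ be generated by the subgraph on $U\cup U'\cup R$, the labels or positions of those nodes, and the split of $R$. Given $\mathcal F$, the features of the test nodes are independent and identically distributed.

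We use Bernstein's inequality in Hilbert space [21]. If the $X_j$ are independent and centred, with $\|X_j\|\le b$ and $\sum E\|X_j\|^2\le v$, then $\|\sum X_j\|\le C(\sqrt{vt}+bt)$ with probability at least $1-2e^{-t}$. We also use two published results.

**Lemma 1** ([18, Theorem 5.2]). *Let $A$ be the adjacency matrix of a graph on $m$ nodes with independent edges. If $m\max EA_{ij}\le d$ and $d\ge\log m$, then $\|A-EA\|\le C\sqrt d$ with probability at least $1-1/m$.*

**Lemma 2** (Tchakaloff; see [1]). *Given a compactly supported finite positive measure on $\mathbb R^r$, there is a positive measure with at most $\binom{k+r}{r}$ atoms, all in its support, that has the same moments up to degree $k$.*

### 4.1. Proof of Theorem 1

**Lemma 3.** *Let the $Z_i$ be independent copies of $Z$, with $\|Z\|\le b$, and put $\Xi=E\langle Z_1,Z_2\rangle^2$. Then $P(\|EZ\|>N(Z,b))\le2\alpha_0$. Moreover,*
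$$N(Z,b)\le\|EZ\|+O_P\Big((\alpha_0m)^{-1/2}\big(\Xi+b^4/(\alpha_0m)\big)^{1/4}\Big).$$

*Proof.* Put $y=\|EZ\|$ and $u=\Xi^{1/4}/\sqrt{\alpha_0m}$. The covariance operator $\Sigma$ of $Z$ is dominated by $E(Z\otimes Z)$, whose squared Hilbert–Schmidt norm is $\Xi$. Hence $E\hat F=y^2$ and
$$\operatorname{Var}\hat F=\frac2m\langle EZ,\Sigma\,EZ\rangle+\frac{\operatorname{tr}\Sigma^2}{m^2}\le\frac{2y^2\sqrt\Xi}m+\frac\Xi{m^2}.$$
By Chebyshev's inequality, $y^2\le\hat F+\sqrt2\,yu+u^2$ except with probability $\alpha_0$. This forces $y\le\sqrt{\hat F_+}+2u$.

Next, $E\hat\Xi=\Xi$ and $\operatorname{Var}\hat\Xi\le b^4\Xi/m$. So, except with probability $\alpha_0$,
$$\Xi\le\hat\Xi+\sqrt{b^4\Xi/(\alpha_0m)}\le\hat\Xi+\Xi/2+b^4/(2\alpha_0m).$$
The first claim follows. The second follows from the bound on $\operatorname{Var}\hat F$ and from $\hat\Xi=O_P(\Xi)$. ∎

*Proof of Theorem 1.* Condition on $\mathcal F$. The feature $\phi_i$ uses the edges from $i$ to $U\cup R_1$, and $\phi_i'$ uses those to $U'\cup R_2$. The two are therefore independent given $g_i$, and
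$$M:=EZ_i=\sum_{a\le K}\varpi_a\,E(\phi_i\mid g_i=a)\otimes E(\phi'_i\mid g_i=a).$$
This operator has rank at most $K$, so $(\operatorname{tr}M)^2\le K\|M\|_{\rm HS}^2$.

We have $E\hat t=\operatorname{tr}M$ and $\operatorname{Var}\hat t\le b^2/m$. By Chebyshev's inequality and Lemma 3, with probability at least $1-3\alpha_0$,
$$\hat t-b/\sqrt{\alpha_0m}\le\operatorname{tr}M\qquad\text{and}\qquad\|M\|_{\rm HS}\le N(Z,b).$$
On that event $\hat K\le K$. ∎

### 4.2. Proof of Theorem 2

Let $\chi_s(x)$ and $\chi_s'(x)$ be the probabilities that $\sigma(i)=s$ and that $\sigma'(i)=s$, given $\mathcal F$ and $x_i=x$. Let $B_s=\{x\in\mathcal X:|x-x_s|\le C\delta\}$ for a large constant $C$. Put
$$p_j(x)=\rho W(x,x_j),\qquad \mu_s(x)=(1-\delta)\sum_{j\in R}c_j(p_j(x)-q_j),\qquad \mathcal J_s=d^{r/2}\sqrt{\det I(x_s)} .$$

**Lemma 4.** *With $P_W$-probability tending to one, $\hat d/d=1+o(1)$, $|\mathcal L|=O(\delta^{-r})$, and the following hold uniformly in $s$.*

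*(a) Outside $B_s$, we have $\chi_s,\chi_s'\le n^{-10}$. Outside a set of volume $o(1)$, we have $\sum_s\chi_s\chi'_s\ge1-o(1)$.*

*(b) We have $w_s\le C$. Unless $x_s$ is within $C\delta$ of the boundary, $w_s=(1+o(1))\sqrt{\det I(x_s)}/f(x_s)$.*

*(c) We have $|c_j|\le C/\sqrt d$. On $B_s$, the map $\mu_s$ is injective and $|\det\nabla\mu_s|=(1+o(1))\mathcal J_s$.*

*(d) Given $x_i=x\in B_s$, each of $Y_{si},Y'_{si},\bar Y_{si}$ has mean $\mu_s(x)+O(\ell^{-3/2})$ and covariance $\tau\,\mathrm{Id}+O(\delta)$, where $\tau=2,2,1$ respectively.*

*Proof.* We use the uniform law of large numbers throughout. Averages over $U$, $U'$ or $R$ of the Lipschitz functions below are uniformly within $O(\sqrt{\ell/m})$ of their means, with probability tending to one. The same holds for the frequencies of balls and ellipsoids. This error is smaller than any power of $\delta$. Also, $\hat\rho/\rho=1+o_P(\delta^4)$.

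*Coarse coordinates.* Let $P_U=(\rho W(x_j,x_k))_{j,k\in U}$, and let $p(x)=(p_j(x))_{j\in U}$. By Lemma 1, $\|A_{UU}-P_U\|\le C\sqrt d$. Since $\|P_U\|_F\le Cd$, it follows that
$$\|(\mathrm{Id}-\Pi)P_U\|\le Cd^{2/3},\qquad \operatorname{rank}\Pi\le Cd^{2/3}.$$
Thus $J$ deletes at most $Cmd^{-1/12}$ coordinates. For a node at $x$, write $A_{Ui}=p(x)+\zeta$, so that
$$\Pi JA_{Ui}-p(x)=\Pi J\zeta-\Pi(\mathrm{Id}-J)p(x)-(\mathrm{Id}-\Pi)p(x).$$
We bound the three terms relative to $\rho\sqrt m$, using $\rho m\asymp d/\ell^2$.

The first term is a sum of independent vectors of norm at most $Cd^{3/8}/\sqrt m$, with total variance at most $C\rho d^{2/3}$. Its relative size is $O(\ell^2d^{-1/6})$ with probability at least $1-n^{-10}$. The second term has relative size $O(d^{-1/24})$.

For the third, put $h=d^{-1/(3r)}$. At least $ch^rm$ nodes of $U$ lie within $h$ of $x$. Let $\bar p$ be the average of their columns in $P_U$. Then
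$$\|p(x)-\bar p\|\le Ch\rho\sqrt m,\qquad \|(\mathrm{Id}-\Pi)\bar p\|\le Cd^{2/3}(h^rm)^{-1/2}.$$
The relative size is therefore $O(h+\ell^2d^{-1/6})$.

By Assumption 2, all three bounds are $o(\delta^4)$. Hence
$$\|\xi_i-\xi_j\|=D(x_i,x_j)+O(\delta^4) \tag{4}$$
for all $i,j\in R$. For a test node $i$ at any given position, (4) holds for all $j\in R$ with conditional probability at least $1-n^{-10}$. The same statements hold for $\xi'$.

*Part (a).* By (4), the landmarks are $\delta/2$-separated and $2\delta$-dense in the metric $D$. This gives the bound on $|\mathcal L|$ and the first claim.

If the landmark nearest to $x$ in $D$ wins by more than $C\delta^4$, then both $\sigma$ and $\sigma'$ select it with probability $1-o(1)$. Otherwise, there are two landmarks $s\ne s'$ within $C\delta$ of $x$ such that
$$|D(x,x_s)^2-D(x,x_{s'})^2|\le C\delta^5 .$$
The gradient of this difference is $2H_s(x_{s'}-x_s)+O(\delta^2)$, where $H_s=\int\nabla W(x_s,y)\nabla W(x_s,y)^\top f(y)\,dy\succeq c_0^2\,\mathrm{Id}$. Its derivative in the unit direction of $x_{s'}-x_s$ is thus at least $c\delta$. Each of the $O(\delta^{-r})$ neighbouring pairs therefore contributes volume $O(\delta^{r+3})$.

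*Part (b).* By (4), each $\mathcal N_i$ contains at least $cn\delta^{3r}$ nodes, all within $C\delta^3$ of $x_i$. Given the positions, these sets are independent of $A_{RR}$. Bernstein's inequality gives
$$\max_{i,j}|\hat P_{ij}-\rho W(x_i,x_j)|\le C\rho\delta^3. \tag{5}$$
The set counted in $w_s$ is therefore sandwiched between the sets of nodes in two ellipsoids $(x-x_s)^\top I(x_s)(x-x_s)\le(1\pm o(1))\delta^2$. This proves (b).

*Part (c).* Write $I=I(x_s)$, and let $X$ be the matrix with columns $x_{s_l}-x_s$. By (5),
$$e_j=\rho X^\top\nabla W(x_s,x_j)+O(\rho\delta^2),\qquad \Gamma=d\,(X^\top IX+O(\delta^3)).$$
Some admissible tuple has $|\det X|\ge c\delta^r$. For the maximizing tuple, the singular values of $X$ are therefore of order $\delta$, and the eigenvalues of $\Gamma$ are of order $d\delta^2$. Hence $|c_j|\le C/\sqrt d$.

On $B_s$ we have $\nabla\mu_s=\sqrt d\,(H+O(\delta))$, where $H=\sqrt d\,\Gamma^{-1/2}X^\top I$ satisfies $H^\top H=I+O(\delta)$. Since $B_s$ is convex, (c) follows.

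*Part (d).* For $x\in B_s$ we have $|p_j(x)-q_j|\le C\rho\delta$, and so $\sum_{j\in R}c_jc_j^\top p_j(x)(1-p_j(x))=\mathrm{Id}+O(\delta)$. The split of $R$ is independent of the $c_j$ and $q_j$. Apply Hoeffding's inequality to the split, on a net of $B_s$ of mesh $n^{-2}$. The means deviate from $\mu_s(x)$ by
$$O\big(\sqrt{n\ell}\,\rho\delta/\sqrt d\big)=O(\ell^{-3/2}),$$
and the covariances deviate from their averages by $O(\sqrt{\ell/n})$. ∎

**Lemma 5.** *Let $Y=\sum_jy_j(A_j-q_j)$, where the $A_j$ are independent Bernoulli$(p_j)$ variables, $|y_j|\le2\ell^{-5}$, and $\sum p_j|y_j|^2\le C$. Suppose that $EY=\mu+O(\ell^{-3/2})$, $\operatorname{Cov}Y=\tau\,\mathrm{Id}+O(\ell^{-3/2})$, and $\Omega^2\le\ell$. Then, for $|\omega|\le\Omega$,*
$$e^{\tau|\omega|^2/2}Ee^{\mathrm i\omega\cdot Y}=e^{\mathrm i\omega\cdot\mu}\Big(1+\sum_{\mathbf a\in\mathbb N^r}z_{\mathbf a}\,(\omega/2\Omega)^{\mathbf a}\Big),\qquad |z_{\mathbf a}|\le C\ell^{-1/2}. \tag{6}$$

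*Proof.* For small complex $z$,
$$\log Ee^{z(A_j-q_j)}=z(p_j-q_j)+\tfrac12z^2p_j(1-p_j)+O(p_j|z|^3).$$
Take $z=\mathrm i\omega\cdot y_j$ and sum over $j$. The function $e^{\tau\omega\cdot\omega/2-\mathrm i\omega\cdot\mu}Ee^{\mathrm i\omega\cdot Y}-1$ is holomorphic and $O(\ell^{-1/2})$ on the polydisc of radius $2\Omega$. Cauchy's estimates give (6). ∎

*Proof of Theorem 2.* Condition on $\mathcal F$ as in Lemma 4. For $x\in B_s$, let $g_s(x,\omega)$ be the left side of (6) for any one of $Y_{si},Y_{si}',\bar Y_{si}$. We claim that, for every $h$ supported in $|\omega|\le\Omega$,
$$\int_{B_s}\Big|\int h(\omega)g_s(x,\omega)\,d\omega\Big|^2dx\le(1+o(1))\frac{(2\pi)^r}{\mathcal J_s}\|h\|_2^2. \tag{7}$$
For the leading term of (6), this follows from the change of variable $x\mapsto\mu_s(x)$ and Plancherel's theorem. The term indexed by $\mathbf a$ has operator norm at most $C\ell^{-1/2}2^{-|\mathbf a|}$ times the bound for the leading term. Summing proves (7).

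Since $b\le\ell^Ce^{\Omega^2/2}\le\ell^C\sqrt n$, part (a) allows us to set $\chi_s=\chi'_s=0$ outside $B_s$ when computing means. The resulting error is $O(n^{-8})$. Parts (a) and (b) give
$$S:=\sum_s\frac{(2\pi)^rw_s^2f(x_s)}{\mathcal J_s}\int\chi_sf=(1+o(1))\frac{(2\pi)^r\mathcal V}{d^{r/2}},\qquad \sum_sw_s\int\chi_s\chi_s'f=\mathcal V+o(1). \tag{8}$$

*The mean operator.* Put $\beta=v_r(\Omega/2)^r$. Let $u(x)$ and $u'(x)$ be the means of $\phi_i$ and $\phi'_i$ given $x_i=x$. Then $u(x)(s,\cdot)=\chi_s(x)\sqrt{w_s}\,g_s(x,\cdot)$, and $M=\int u(x)\otimes u'(x)f(x)\,dx$. By (6) and (8),
$$\operatorname{tr}M=(1+o(1))\beta\mathcal V .$$
Because $\sum_s\chi_s(x)\chi_s(y)\le1$, Jensen's inequality gives
$$\langle u(x),u(y)\rangle^2\le\sum_s\chi_s(x)\chi_s(y)w_s^2\langle g_s(x,\cdot),g_s(y,\cdot)\rangle^2 .$$
Integrate in $y$, using (7) and $\|g_s(x,\cdot)\|^2=(1+o(1))\beta$. This gives
$$\iint\langle u(x),u(y)\rangle^2f(x)f(y)\,dx\,dy\le(1+o(1))\beta S.$$
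The same bound holds for $u'$. By the Cauchy–Schwarz inequality, $\|M\|_{\rm HS}^2\le(1+o(1))\beta S$.

*The sampling error.* On the event $\sigma(i)=\sigma(j)=s$, we have $\langle\phi_i,\phi_j\rangle=w_sk(Y_{si}-Y_{sj})$, where
$$k(y)=\int_{|\omega|\le\Omega/2}e^{\mathrm i\omega\cdot y+2|\omega|^2}d\omega .$$
Off these events the inner product vanishes. Let $Q$ range over the unit cubes of $\mathbb Z^r$. Sobolev's inequality and Plancherel's theorem give
$$\sum_Q\sup_Qk^2\le C\sum_{|\mathbf a|\le r}\|\partial^{\mathbf a}k\|_2^2\le\ell^Ce^{\Omega^2}.$$
Given $x_j\in B_s$, the vector $Y_{sj}$ is within $C\sqrt\ell$ of $\mu_s(x_j)$ except with probability $n^{-10}$. By part (c), the probability that $\sigma(j)=s$ and $Y_{sj}$ lies in any given unit cube is at most $\ell^Cd^{-r/2}$. Consequently,
$$\Xi\le b^2E\langle\phi_i,\phi_j\rangle^2\le\ell^Ce^{2\Omega^2}d^{-r/2}. \tag{9}$$
The quantity $b^4/(\alpha_0m)$ obeys the same bound, because $d^{r/2}\le n$.

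Now $e^{\Omega^2}\le nd^{-r/4}e^{-c\sqrt\ell}$. The error term in Lemma 3 is therefore at most
$$\ell^Cn^{-1/2}e^{\Omega^2/2}d^{-r/8}=o(d^{-r/4})=o(\sqrt S).$$
Also $b/\sqrt{\alpha_0m}=o(1)$, so $\hat t=\operatorname{tr}M+o_P(1)$. We conclude that
$$\hat K\ge(1-o_P(1))\frac{\beta^2\mathcal V^2}{\beta S}=(1-o_P(1))K_*. \qquad∎$$

### 4.3. Proof of Theorem 4

**Lemma 6.** *Let $\hat\nu(\omega)=\sum_a\nu_ae^{\mathrm i\omega\cdot\mu_a}$ be a finite sum with $\nu_a\ge0$, and let $\|\cdot\|$ be the $L^2$ norm on $|\omega|\le\Omega$. Then*
$$\|\hat\nu\|^2\ge\frac{v_r(\Omega/2)^r}{\Delta_r^{\rm LP}}\sum_a\nu_a^2 .$$
*If $|z_a|\le\nu_a$ for all $a$, then $\|\sum_az_ae^{\mathrm i\omega\cdot\mu_a}\|\le C\|\hat\nu\|$.*

*Proof.* Rescale so that $\Omega=1$. An admissible $G$ satisfies $G\le G(0)$, because $\hat G\ge0$. Hence
$$G(0)\|\hat\nu\|^2\ge\int G|\hat\nu|^2=\sum_{a,a'}\nu_a\nu_{a'}\hat G(\mu_a-\mu_{a'})\ge\Big(\int G\Big)\sum_a\nu_a^2 .$$

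The second claim is Wiener's majorant argument. Let $\Phi$ be the autocorrelation of the indicator of the ball of radius $1/2$. It is supported in the unit ball, it is at least $c$ on the ball of radius $1/2$, and $\hat\Phi\ge0$. Expanding the square shows that, for every $\omega_0$,
$$\int\Phi(\omega-\omega_0)\Big|\sum_a z_ae^{\mathrm i\omega\cdot\mu_a}\Big|^2d\omega\le\int\Phi|\hat\nu|^2\le C\|\hat\nu\|^2 .$$
Now cover the unit ball by finitely many balls of radius $1/2$. ∎

*Proof of Theorem 4(i).* We may assume that all $|c_j|\le\ell^{-5}$. For a landmark $s$ and a community $a$, put $p_j=B_{ag_j}$ and $\Sigma_{sa}=\sum_{j\in R}c_jc_j^\top p_j$. Call $(s,a)$ *good* if $\|\Sigma_{sa}-\mathrm{Id}\|\le2\ell^{-3/2}$.

The terms of the screening statistic are positive semidefinite, with norm at most $\ell^{-8}$. Apply Bernstein's inequality to the split of $R$, with a union bound over at most $n^3$ pairs. With probability $1-o(1)$, for all $(s,a)$,
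$$\Big\|\delta^{-1}\sum_{j\in R_0}c_jc_j^\top p_j-\Sigma_{sa}\Big\|\le\ell^{-3}(1+\|\Sigma_{sa}\|).$$
Condition on such an $\mathcal F$. Bernstein's inequality for the edges shows that $P(\iota_{si}=1\mid g_i=a)\le n^{-10}$ unless $(s,a)$ is good. For a good pair, the bound $p_j\le\ell^{-2}$ gives $\operatorname{Cov}(\bar Y_{si}\mid g_i=a)=\mathrm{Id}+O(\ell^{-3/2})$. Lemma 5 then applies with $\mu_{sa}=E(\bar Y_{si}\mid g_i=a)$.

Put $\nu_{sa}=\varpi_aP(\sigma(i)=s,\iota_{si}=1\mid g_i=a)$ for good pairs, and $\nu_{sa}=0$ otherwise. Let
$$\Psi(s,\omega)=w_s\sum_a\nu_{sa}e^{\mathrm i\omega\cdot\mu_{sa}} .$$
Given $g_i$, the variables $\sigma(i)$, $\sigma'(i)$, $\iota_{si}$ and $\bar Y_{si}$ are independent. Applying the second part of Lemma 6 to each term of (6) gives
$$\|E\psi_i-\Psi\|\le C\ell^{-1/2}\|\Psi\|+n^{-10}b' .$$
Since $N(\psi,b')\ge b'/n$, Lemma 3 yields $\|\Psi\|\le(1+C\ell^{-1/2})N(\psi,b')$, except with probability $2\alpha_0$.

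Let $\chi_s'(a)=P(\sigma'(i)=s\mid g_i=a)$, so that $\sum_s\chi_s'(a)^2\le1$. Two applications of the Cauchy–Schwarz inequality give
$$E\hat t'-n^{-10}\bar w\le\sum_{a,s}w_s\nu_{sa}\chi'_s(a)\le\Big(K\sum_{a,s}w_s^2\nu_{sa}^2\Big)^{1/2}.$$
Except with probability $\alpha_0$, the left side is at least $\hat t'-2\bar w/\sqrt{\alpha_0m}$. The first part of Lemma 6 gives
$$\sum_{a,s}w_s^2\nu_{sa}^2\le\frac{\Delta_r^{\rm LP}}{v_r(\Omega/2)^r}\|\Psi\|^2 .$$
Combining these bounds shows that $\hat K_{\rm sp}\le K$ for large $n$. ∎

*Proof of Theorem 4(ii).* By Lemma 4(c), all $|c_j|\le\ell^{-5}$. For $x\in B_s$ we have $\sum_{j\in R}c_jc_j^\top p_j(x)=\mathrm{Id}+O(\delta+\rho)$. So the screening event holds with probability $1-o(1)$, and (8) gives $\hat t'=\mathcal V+o_P(1)$.

The adjoint of (7), applied to a function bounded by $\chi_sf$, gives $\|E\psi_i\|^2\le(1+o(1))S$. The proof of (9) applies with the kernel $\int_{|\omega|\le\Omega}e^{\mathrm i\omega\cdot y+|\omega|^2}d\omega$, and it gives the same bound for $E\langle\psi_i,\psi_j\rangle^2$. Also $b'\le\ell^Ce^{\Omega^2/2}$. Lemma 3 therefore gives $N(\psi,b')^2\le(1+o_P(1))S$, and
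$$\hat K_{\rm sp}\ge(1-o_P(1))\frac{\beta\mathcal V^2}{\Delta_r^{\rm LP}S}=(1-o_P(1))\frac{K_*}{\Delta_r^{\rm LP}}. \qquad∎$$

### 4.4. Proof of Theorem 3

We cut $\mathcal X$ into small windows and replace $f$ in each by a randomly shifted lattice. Fix $\varepsilon\in(0,1)$. We construct a mixture with at most $(1+o(1))(1+\varepsilon)^rK_*/\Delta_r$ communities, which suffices because $\varepsilon$ is arbitrary. Put
$$d'=(1+\varepsilon)d,\qquad k=\lceil(1+\varepsilon)\lambda\rceil,\qquad \Omega_1=\sqrt{kd'},$$
$$h_1=\ell^3/\sqrt d,\qquad h_2=\ell^2/\sqrt d,\qquad h_3=\sqrt{k/d'} .$$

**Step 1: windows and lattices.** Tile $\mathcal X$ by congruent cubes $C_t$ of side $(1+o(1))h_1$. Let $z_t$ be the centre of $C_t$, let $f_t$ be its mass, and let $I_t=I(z_t)$. Let $\nu_t$ be the law $f$ conditioned on $C_t$.

Convolving the indicator of a smaller cube with $k$ mollifiers of width $h_2/k$ gives a smooth function $0\le\varphi_t\le1$ supported inside $C_t$. It equals $1$ outside a boundary layer of width $Ch_2$, and it satisfies $|\partial_e^j\varphi_t|\le(Ck|e|/h_2)^j$ for $j\le k$.

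Choose a lattice $\Lambda$ whose dual $\Lambda^*=\{\omega:\omega\cdot\Lambda\subset2\pi\mathbb Z\}$ has minimal length $1$ and packing density $\Delta_r$. Then $\Lambda$ has $v_r/((4\pi)^r\Delta_r)$ points per unit volume. Put $\Lambda_t=\Omega_1^{-1}I_t^{-1/2}\Lambda$. For a shift $\theta$ that is uniform modulo $\Lambda_t$, define
$$\tilde\nu_{t,\theta}=\frac1{f_t}\Big[\operatorname{covol}(\Lambda_t)\sum_{z\in\theta+\Lambda_t}\varphi_t(z)f(z)\,\delta_z+(1-\varphi_t)f\,1_{C_t}\,dx\Big],$$
where $\delta_z$ is the unit mass at $z$. Then $E_\theta\tilde\nu_{t,\theta}=\nu_t$. Let $\nu_{t,\theta}$ be the normalization of $\tilde\nu_{t,\theta}$.

Since $h_1\Omega_1\to\infty$, the total number of lattice atoms, for any choice of shifts, is at most
$$(1+o(1))\frac{v_r\mathcal V\,\Omega_1^r}{(4\pi)^r\Delta_r}=(1+o(1))(1+\varepsilon)^r\frac{K_*}{\Delta_r}. \tag{10}$$

**Step 2: one window.** Suppose that a position $x\in C_t$ is observed through a positive probability vector $L(x)=(L_o(x))_o$ on a countable set. Suppose that $L$ is holomorphic in $x$ and satisfies
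$$\sum_o\frac{|L_o(x+\zeta e)|^2}{L_o(x)}\le e^{d'|\zeta|^2} \tag{11}$$
for all $x\in C_t$, all complex $\zeta$ with $|\zeta|\le h_3$, and all real $e$ with $e^\top I_te=1$. Put $\bar Q=\int L\,d\nu_t$ and $Q_\theta=\int L\,d\nu_{t,\theta}$. We claim that, for $N\le n$,
$$1+\chi^2\big(E_\theta Q_\theta^{\otimes N}\,\big\|\,\bar Q^{\otimes N}\big)\le\exp(CNn^{-20}+N^2\eta^2),\qquad \eta=Cke^{-k}. \tag{12}$$

Write $\|v\|_p^2=\sum_o|v_o|^2/p_o$. Since $d'h_3^2=k$, Cauchy's estimates and (11) give
$$\|\partial_e^j(fL)(x)\|_{L(x)}\le Cj!\,h_3^{-j}e^{k/2}.$$
By Leibniz's rule, Stirling's formula and $kh_3/h_2\to0$,
$$\|\partial_e^k(\varphi_tfL)(x)\|_{L(x)}\le Ck!\,h_3^{-k}e^{k/2}e^{Ckh_3/h_2}\le C\sqrt k\,\Omega_1^ke^{-k/2}. \tag{13}$$

Let $G_o=\varphi_tfL_o/f_t$. Poisson summation gives
$$\int L_o\,d\tilde\nu_{t,\theta}-\bar Q_o=\sum_{\omega\in\Lambda_t^*\setminus\{0\}}e^{\mathrm i\omega\cdot\theta}\hat G_o(\omega).$$
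Put $|\omega|_t=|I_t^{-1/2}\omega|$ and $e=I_t^{-1}\omega/|\omega|_t$. Integrate by parts $k$ times in the direction $e$, and apply the Cauchy–Schwarz inequality:
$$|\hat G_o(\omega)|^2\le|\omega|_t^{-2k}\,\bar Q_o\int_{C_t}\frac{|\partial_e^k(\varphi_tfL_o)|^2}{f_t\,f\,L_o}\,dx .$$
By (13), $\|\hat G(\omega)\|_{\bar Q}\le C\sqrt k\,e^{-k/2}(\Omega_1/|\omega|_t)^k$. The last factors sum to $\sum_{\omega\in\Lambda^*\setminus\{0\}}|\omega|^{-k}\le C$.

The same calculation with $L\equiv1$ uses $|\partial_e^k(\varphi_tf)|\le C(Ck/h_2)^k$. It shows that the mass of $\tilde\nu_{t,\theta}$ differs from $1$ by at most
$$C\big(Ck/(h_2\Omega_1)\big)^k\le C(C\ell^{-3/2})^k\le n^{-10}.$$
Hence $\|Q_\theta-\bar Q\|_{\bar Q}^2\le\eta$ for every $\theta$, and $E_\theta Q_\theta=(1+O(n^{-10}))\bar Q$ entrywise.

For independent $\theta$ and $\theta'$, let $X=\langle Q_\theta-\bar Q,Q_{\theta'}-\bar Q\rangle_{\bar Q}$. Then $|X|\le\eta$ and $EX\le Cn^{-20}$. The left side of (12) equals $E(1+X)^N\le Ee^{NX}$. Hoeffding's lemma now proves (12).

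**Step 3: decoupling the graph.** Divide the windows into a bounded number of groups, each of mass at most a small constant $\gamma$. Replace $\nu_t$ by $\nu_{t,\theta_t}$, with independent shifts $\theta_t$, one group at a time. It suffices to show that each replacement changes the law of the graph by $o(1)$ in total variation.

Fix a group, and call a node *inner* if its window belongs to that group. Condition on the windows of all nodes and on the positions of the outer nodes. These have the same joint law before and after the replacement. The edges from different inner nodes to the outer nodes are independent given the inner positions. We now generate the edges between inner nodes from further observations that are also independent across nodes.

Around each pair of centres, expand
$$W(z_t+u,z_{t'}+v)=\sum_{\mathbf a,\mathbf b}W_{\mathbf{ab}}u^{\mathbf a}v^{\mathbf b},\qquad |W_{\mathbf{ab}}|\le C^{1+|\mathbf a|+|\mathbf b|}.$$
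Let $p_{\mathbf a}\propto2^{-|\mathbf a|}$ be a probability distribution on $\mathbb N^r\setminus\{0\}$, and let $h_0$ be a small constant. A *signal* from a node at $z_t+u$ is a pair $(\mathbf a,\varsigma)$, where $\mathbf a\sim p$ and $\varsigma=\pm1$ has conditional mean $(u/h_0)^{\mathbf a}$. From a signal define
$$X_0=1,\qquad X_{\mathbf a}=\varsigma h_0^{|\mathbf a|}/p_{\mathbf a},$$
and set all other coordinates of $X$ to zero. Then $EX_{\mathbf b}=u^{\mathbf b}$ for every $\mathbf b$.

Given independent signals from two nodes, the variable $V=\sum W_{\mathbf{ab}}X_{\mathbf a}X'_{\mathbf b}$ has mean equal to $W$ at their positions. It also satisfies $|V-W_{00}|\le Ch_0$. Choose $h_0$ so that $0\le V\le(1+c_0)\max W$, and put $q=(1+c_0)\rho\max W<1$.

Give each inner node $\lceil3\gamma nq\rceil$ independent signals. Draw an Erdős–Rényi graph of density $q$ on the inner nodes, independently of everything else. For each of its edges, take an unused signal from each endpoint, and keep the edge with probability $\rho V/q$. This reproduces the edges between inner nodes exactly, unless some node runs out of signals. With probability $1-o(1)$ there are at most $2\gamma n$ inner nodes, and by Chernoff's bound none runs out.

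Up to total variation $o(1)$, the graph is thus a fixed randomized function of one observation per inner node. That observation consists of the node's edges to the outer nodes and its signals. Let $L(x)$ be its law. We check (11).

The left side of (11) is multiplicative over independent coordinates. An outer node $j$ contributes the factor
$$1+\frac{|p_j(x+\zeta e)-p_j(x)|^2}{p_j(x)(1-p_j(x))}.$$
By the law of large numbers for the windows, the product of these factors is at most $\exp((1+o(1))d|\zeta|^2)$. This holds uniformly in $t$, $x$ and $e$, with probability $1-o(1)$. Each signal contributes
$$1+\sum_{\mathbf a}p_{\mathbf a}\frac{|((u+\zeta e)/h_0)^{\mathbf a}-(u/h_0)^{\mathbf a}|^2}{1-(u/h_0)^{2\mathbf a}}\le1+C|\zeta|^2,$$
where $C$ does not depend on $\gamma$. The total is at most $\exp((1+C\gamma+o(1))d|\zeta|^2)$. So (11) holds when $\gamma$ is small enough.

Let $N_t$ be the number of nodes in $C_t$. The observations from different windows are independent. By (12), the $\chi^2$ divergence between their laws after and before the replacement is at most
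$$\exp\Big(Cn^{-19}+\eta^2\sum_tN_t^2\Big)-1 .$$
Finally,
$$E\sum_tN_t^2\le n+Cn^2h_1^r\le\ell^Ce^{2\lambda},\qquad \eta^2\le C\ell^2e^{-2(1+\varepsilon)\lambda}.$$
The divergence therefore tends to zero in probability, as required.

**Step 4: the boundary layers.** It remains to discretize the continuous parts $(1-\varphi_t)f\,dx$. They are supported on layers of total volume $O(h_2/h_1)=O(1/\ell)$. Within each window, cut the layer by a grid of mesh $\sqrt{\ell/d}\le h_2$. This produces $O(\ell^{-1}(d/\ell)^{r/2})$ pieces in all. On each piece, apply Lemma 2 with degree $k'=\lceil C_1\ell\rceil$. The number of new atoms is
$$O(\ell^{-1}(d\ell)^{r/2})=o(K_*).$$

Fix the shifts, and change the law of the position of one node at a time. Given all other positions, let $L(x)$ be the law of that node's row. For real $x_0$ and small $z\in\mathbb C^r$, the product formula above gives
$$\sum_o|L_o(x_0+z)|\le\|L(x_0+z)\|_{L(x_0)}\le e^{Cd|z|^2}.$$
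Take $x_0$ and $x_0+u$ in the same piece, so that $|u|\le\sqrt{r\ell/d}$. Apply Cauchy's estimates to $\zeta\mapsto L(x_0+\zeta u)$ on $|\zeta|\le3$. The Taylor polynomial of degree $k'$ approximates $L$ on the piece with $\ell^1$ error at most $e^{C\ell-k'}$. This is at most $n^{-3}$ when $C_1$ is large. The moments up to degree $k'$ are unchanged, so the $n$ changes together cost $O(n^{-2})$ in total variation.

For every choice of shifts, the positions are now independent draws from a law with finitely many atoms $z_a$. The graph is an SBM with $B_{aa'}=\rho W(z_a,z_{a'})$. By (10), it has at most $(1+o(1))(1+\varepsilon)^rK_*/\Delta_r$ communities. The mixture over the shifts is within $o(1)$ of $P_W$ in total variation. ∎

## 5. Conclusion

When nodes vary continuously, the block model can be refuted only up to a number of communities set by the Fisher volume of the latent space. For one-dimensional latent variables, including degree correction, we found this number to first order. A confidence bound that is valid for every SBM attains it. In higher dimensions the constant is tied to sphere packing, and for sparse null models it is exact in dimensions 8 and 24.

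The power results are asymptotic and the tuning constants were chosen for the proofs, so we make no claim about performance on networks of moderate size. We have not determined the constant in the other dimensions, or for deterministic labels when $d$ is a power of $n$. The threshold for bounded average degree is also left open.
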